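# Limits of Smooth Evacuation Planning in Networks with Uniform Path-Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a smooth evacuation, people leave their vertices as fast as possible and never wait on the way. Kamiyama, Katoh and Takizawa gave an efficient test for its existence in networks with uniform path-lengths. They asked whether the minimum total augmentation of transit times that makes it possible can also be computed efficiently. We give a negative answer, assuming P ≠ NP. (i) On trees with $n$ vertices and unit capacities, the problem is NP-hard to approximate within $n^{2-\varepsilon}$ for every $\varepsilon>0$. The exponent is exact: we give a $3n^2$-approximation algorithm for trees with arbitrary capacities. (ii) On grid networks with uniform transit time and nonuniform capacities, it is NP-hard to approximate within $n^{1-\varepsilon}$. (iii) On acyclic networks with uniform path-lengths and binary data, its decision version is PSPACE-complete, even with unit capacities.

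**Index Terms**—Dynamic network flow, Smooth evacuation, Hardness of approximation, PSPACE-completeness

## I. INTRODUCTION

After the Tohoku earthquake of March 2011, many residents fleeing the tsunami were held up on congested roads. A good evacuation plan should therefore keep people moving, besides being fast. The usual model for such plans is the *dynamic network flow* of Ford and Fulkerson [7], in which vertices hold people and arcs have capacities and transit times. In this model, a quickest evacuation can be found in polynomial time by the algorithm of Hoppe and Tardos [8]. Its solution, however, may tell people to stay at home while the road in front of them is empty.

For this reason, Kamiyama, Katoh and Takizawa [10] introduced the *smooth evacuation*, in which every vertex releases its people at the full capacity of its leaving arcs and nobody stops afterwards. They studied networks with *uniform path-lengths*, where all paths from a given vertex to the sink are equally long. Trees and grids with uniform transit time are the main examples. For this class, they reduced the existence of a smooth evacuation to at most $n$ static flow problems, where $n$ is the number of vertices [10, Theorem 1].

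When this test fails, they proposed to lengthen some arcs by detours, with minimum total augmentation. They called this the *smooth evacuation problem* and left its complexity open, including the case of uniform path-lengths. We know of no published hardness result or approximation algorithm for it. We prove the following.

- i. For trees, the best ratio achievable in polynomial time has exponent exactly two, unless P = NP. The lower bound $n^{2-\varepsilon}$ holds with unit capacities and polynomially bounded data. The upper bound $3n^2$ holds for all trees. Under the Exponential Time Hypothesis (ETH), the remaining gap is polylogarithmic.
- ii. For grids with uniform transit time, where capacities may differ, the ratio $n^{1-\varepsilon}$ is impossible unless P = NP.
- iii. For acyclic networks with uniform path-lengths, unit capacities and binary data, it is PSPACE-complete to decide whether the optimum is at most a given number.

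In all these classes, the test of [10] decides in polynomial time whether the optimum is zero. Thus the difficulty lies in repairing a network that fails the test.

The closest earlier results concern other problems. Bläsius et al. [1] proved weak NP-hardness for flows without waiting under time-dependent capacities. Fluschnik et al. [6] proved NP-hardness for a different notion of smooth routing, in trees whose edges expire. On a tree with unit capacities, our problem resembles single-machine scheduling with minimum delays between jobs, except that one payment delays a whole subtree.

We borrow several ideas from scheduling. Encoding a choice by the offset of a chain, testing one edge per time window, and repeating the tests come from work on chains with delays; see Bodlaender and van der Wegen [2] and Mallem et al. [12]. Magnifying a delay by a stream of later jobs comes from the $n^{1/2-\varepsilon}$ lower bound for total flow time by Kellerer et al. [11]. Our quadratic gap needs an additional effect: one cheap augmentation solves many copies of a hard instance at once, whereas failures in the copies add up.

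Section II fixes the notation. Section III proves the lower bounds for trees and grids, and Section IV gives the matching algorithm for trees. Section V proves PSPACE-completeness. Section VI lists the remaining questions.

## II. PRELIMINARIES

We write $\mathbb Z_+$ and $\mathbb R_+$ for the nonnegative integers and reals. For a statement $S$, the value $[S]$ is one if $S$ holds and zero otherwise.

### A. Dynamic network

A dynamic network $\mathcal N=(D=(V,A),c,\tau,b,s)$ has positive integer capacities $c(e)$, transit times $\tau(e)\in\mathbb Z_+$, supplies $b(v)\in\mathbb Z_+$ and a sink $s$. The sink has no supply and no leaving arc, and it can be reached from every vertex. Numbers are written in binary, $n=|V|$, and $D$ is acyclic throughout. A vertex with positive supply is a *source*. The sets of arcs leaving and entering $v$ are $\delta^+(v)$ and $\delta^-(v)$.

The network has *uniform path-lengths* if, for each $v$, all paths from $v$ to $s$ have the same total transit time $l_v$. It is a *tree network* if every $v\ne s$ has exactly one leaving arc. Our *grid networks* have the vertex set $\{0,\dots,N\}^2$, the sink $(0,0)$, and an arc from each vertex to its left neighbor and to its lower neighbor, where these exist.

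### B. Smooth evacuation

Let $c(v)=\sum_{e\in\delta^+(v)}c(e)$. The amount that $v$ releases at step $\theta\in\mathbb Z_+$ is

$$g(v,\theta)=\min\{c(v),\ \max\{0,\ b(v)-\theta c(v)\}\}.$$

This is non-increasing for $\theta\ge0$, and we set $g(v,\theta)=0$ for $\theta<0$. (We follow the verbal definition in [10]. The formula displayed there is shifted by one step.)

A *smooth evacuation* is a function $f\colon A\times\mathbb Z\to\mathbb R_+$ which vanishes for $\theta<0$, satisfies $f(e,\theta)\le c(e)$, and satisfies

$$\sum_{e\in\delta^+(v)}f(e,\theta)-\sum_{e\in\delta^-(v)}f(e,\theta-\tau(e))=g(v,\theta)\tag{1}$$

for all $v\neq s$ and all $\theta$. Equivalently, $f$ is a static flow in the time-expanded network without holdover arcs, where the copy of $v$ at step $\theta$ has supply $g(v,\theta)$. Hence $f$ decomposes into weighted paths from copies of sources to copies of $s$.

An *augmentation* is a function $x\colon A\to\mathbb Z_+$, and its cost is $|x|=\sum_e x(e)$. It is *feasible* if a smooth evacuation exists under the transit times $\tau+x$. The symbol $l_v$ always refers to the original transit times.

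| SMOOTH EVACUATION PROBLEM (SEP) | |
|---|---|
| Input | A dynamic network $\mathcal N$. |
| Output | The least cost $\mathrm{opt}(\mathcal N)$ of a feasible augmentation, or $\infty$ if there is none. |

The decision version asks whether $\mathrm{opt}(\mathcal N)\le K$ for a given integer $K$. A $\rho$-approximation algorithm runs in polynomial time and finds a feasible $x$ with $|x|\le\rho\cdot\mathrm{opt}(\mathcal N)$ whenever the optimum is finite.

### C. Tree network

In a tree network, let $P_v$ be the path from $v$ to $s$. Given $x$, define the *delay* and the *first arrival time* of $v$ by

$$d_v=\sum_{e\in P_v}x(e),\qquad t_v=l_v+d_v .$$

Delays do not decrease as we move away from the sink.

**Lemma 1** In a tree network, an augmentation $x$ is feasible if and only if, for every arc $e$ and integer $t$,

$$\sum_{v\colon e\in P_v}g(v,t-t_v)\le c(e).\tag{2}$$

*Proof:* By induction from the leaves, (1) has a unique solution. On the arc $e$ leaving $w$, it is $f(e,\theta)=\sum_{v\colon e\in P_v}g(v,\theta+t_w-t_v)$. Thus (2) is the capacity constraint. ■

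In particular, suppose that all capacities are one and that only one arc enters $s$. Then $x$ is feasible if and only if the intervals

$$I_v=[t_v,\ t_v+b(v))$$

of the sources are pairwise disjoint.

## III. INAPPROXIMABILITY IN TREES AND GRIDS

Both lower bounds of this section come from one construction, based on the following NP-complete problem.

| 3-COLORING | |
|---|---|
| Instance | A simple graph $H$ on the vertices $1,\dots,k$, with $\mu$ edges and no isolated vertex. |
| Question | Can the vertices be colored with $0,1,2$ so that adjacent vertices get different colors? |

The idea is as follows. Large groups of people, called gates, leave windows of three steps between them. In each window, two people representing the ends of an edge must pass at different steps. A coloring arranges this for all windows at once. Without a coloring, windows have to be widened again and again, so the last gate falls about $R$ steps behind the first. It then pushes back $R$ further groups, each of which needs its own detour.

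### A. Construction of a comb

Given $H$ and an integer $R\ge1$, put

$$U=R^2+3,\qquad W=(2k+1)\mu,\qquad L=(R+3)W,\qquad h=R+k+1 .$$

Let $E_1,\dots,E_L$ be the list of the edges of $H$, repeated cyclically.

A *comb for $(H,R)$* is a tree network with unit capacities of the following form. It has a *trunk*, which is a path ending at $s$, and $h$ further disjoint paths called *teeth*. Tooth $j$ is joined by its last arc to a trunk vertex $o_j\ne s$. The vertices $o_1,\dots,o_h$ lie on the trunk in this order, with $o_1$ nearest to $s$.

Every source lies on a tooth and has a *stage*. A source $v$ of stage $i$ satisfies $l_v=\Lambda+iU$, where $\Lambda$ is a common constant. The sources are as follows.

- For $j=1,\dots,R$, tooth $j$ has one source $w_j$, of stage $L+j$ and supply $U$.
- Tooth $R+1$ has the *gates* $z_0,\dots,z_L$. The gate $z_i$ has stage $i$ and supply $U-3$.
- For each vertex $a$ of $H$, tooth $R+1+a$ has a source $y_{a,i}$ of stage $i$ and supply one for every $i$ with $a\in E_i$.

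Vertices without supply may be placed freely on the trunk and the teeth.

**Lemma 2** Let $\mathcal C$ be a comb for $(H,R)$. If $H$ is 3-colorable, then $\mathrm{opt}(\mathcal C)\le2k+3$. Otherwise, $\mathrm{opt}(\mathcal C)\ge R^2$.

*Proof:* We subtract $\Lambda$ from all arrival times.

Let $\varphi$ be a 3-coloring. Augment the last arc of tooth $R+1$ by three, and the last arc of tooth $R+1+a$ by $\varphi(a)$. The cost is at most $2k+3$. The gate $z_i$ occupies $[iU+3,(i+1)U)$. The two sources $y_{a,i}$ with $a\in E_i$ occupy different steps in $[iU,iU+3)$. The source $w_j$ occupies $[(L+j)U,(L+j+1)U)$. These intervals are disjoint, so the augmentation is feasible.

Now suppose that $H$ is not 3-colorable and that $x$ is feasible with $|x|<R^2$. Then every delay is less than $U-3$. Write $\Delta_i=d_{z_i}$, so that $\Delta_0\le\dots\le\Delta_L$. Since the intervals are disjoint, distinct sources $u,v$ satisfy

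$$t_v+b(v)>t_u\quad\Longrightarrow\quad t_v\ge t_u+b(u).\tag{3}$$

The premise of (3) holds whenever $v$ has a larger stage than $u$. It also holds for $(u,v)=(y_{a,i},z_i)$, because $b(z_i)=U-3$ exceeds every delay. Applying (3) to $(z_{i-1},y_{a,i})$ and $(y_{a,i},z_i)$, we get

$$\Delta_{i-1}-3\le d_{y_{a,i}}\le\Delta_i-1.\tag{4}$$

Applying it to $(z_L,w_1)$ and to the pairs $(w_j,w_{j+1})$, we get

$$\Delta_L-3\le d_{w_1}\le\dots\le d_{w_R}.\tag{5}$$

We claim that $\Delta_{p+W}\ge\Delta_p+1$ for $p=0,W,\dots,L-W$. Otherwise, $\Delta_p,\dots,\Delta_{p+W}$ have a common value $\Delta$. By (4), every $y_{a,i}$ with $p<i\le p+W$ then has its delay in $\{\Delta-3,\Delta-2,\Delta-1\}$.

Divide these $W$ stages into $2k+1$ rounds of $\mu$ consecutive stages. For fixed $a$, the delay of $y_{a,i}$ is non-decreasing in $i$, so it is non-constant in at most two rounds. Hence there is a round in which it is constant for every $a$. Color $a$ by this constant. Every edge occurs in the round, and the two sources representing it have different delays because their intervals are disjoint. This is a 3-coloring of $H$, a contradiction. The claim follows.

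Thus $\Delta_L\ge\Delta_0+R+3$. For $j\le R$, the vertex $o_j$ lies on $P_{z_0}$, and so $d_{o_j}\le\Delta_0$. By (5), the augmentation on tooth $j$ is at least

$$d_{w_j}-d_{o_j}\ge\Delta_L-3-\Delta_0\ge R.$$

The first $R$ teeth are arc-disjoint. Hence $|x|\ge R^2$, contrary to the assumption. ■

### B. Trees

**Theorem 1** Fix $\varepsilon>0$. Unless P = NP, SEP on tree networks has no $n^{2-\varepsilon}$-approximation algorithm. Under ETH, it has no $O(n^2/\log^8n)$-approximation algorithm. Both statements hold even if all capacities are one, at most two arcs enter each vertex, and all transit times and supplies are $O(n^3)$.

*Proof:* Take the comb whose only vertices are $s$, the $o_j$ and the sources. Set $l_{o_j}=j$, $\Lambda=h+1$ and $\tau(uv)=l_u-l_v$. There are $3L+R+1$ sources, so $R\le n=O(Rk^3)$, and the stated restrictions hold. The optimum is finite, since we can delay the sources one by one, in order of stage, until their intervals are disjoint.

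The ratio between the two bounds in Lemma 2 is

$$\frac{R^2}{2k+3}=\Omega\!\left(\frac{n^2}{k^7}\right).\tag{6}$$

An algorithm with a smaller approximation ratio decides whether $H$ is 3-colorable.

For $R=k^{\lceil8/\varepsilon\rceil}$, the construction takes polynomial time and $n^\varepsilon\ge k^8$. Thus (6) exceeds $n^{2-\varepsilon}$ for large $k$.

For $R=2^{\lceil k^{0.9}\rceil}$, we have $(\log_2n)^8\ge k^{7.2}$. An $O(n^2/\log^8n)$-approximation algorithm would then solve 3-COLORING in time $2^{O(k^{0.9})}$. Under ETH, this problem has no $2^{o(k)}$ time algorithm [9]. ■

### C. Grids

A grid contains many routes besides those of a comb. We choose the capacities so that these routes are of no help.

**Theorem 2** Fix $\varepsilon>0$. Unless P = NP, SEP on grid networks with uniform transit time has no $n^{1-\varepsilon}$-approximation algorithm, even if all data are polynomially bounded.

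*Proof:* Take the grid with $N=2h+1+L+R$ and transit time $U$ on every arc. We draw a comb $\mathcal C$ in it. The trunk is column $0$ from $(0,2h)$ to $s$, and tooth $j$ is the rest of row $2j$. A source of stage $i$ on tooth $j$ is placed at $(2h+1+i-2j,\ 2j)$. With unit capacities and the supplies $b$ of Section III-A, this is a comb for $(H,R)$ with $\Lambda=(2h+1)U$.

Let $q$ be the number of sources, and put $Q=2N+q$. We define a network $\mathcal G$ on the whole grid as follows.

- Horizontal arcs have capacity $Q$.
- Arcs in column $0$ have capacity $Q+q$.
- All other vertical arcs have capacity one.
- Each source $v$ of $\mathcal C$ has supply $(Q+1)b(v)$, and other vertices have none.

Thus $v$ releases $Q+1$ units at each of the steps $0,\dots,b(v)-1$. We show that $\mathrm{opt}(\mathcal G)=\mathrm{opt}(\mathcal C)$.

Let $x$ be feasible for $\mathcal C$, and extend it by zero. Whenever $v$ releases flow, send $Q$ units along $P_v$. Send the remaining unit one arc down, then left to column $0$, and then down to $s$. By feasibility in $\mathcal C$, at most one group of $Q$ units enters any arc at any step. Also, at most one single unit per source enters any arc at any step. Hence the load is at most $Q$ in even rows, $q$ in odd rows, $Q+q$ in column $0$, and one on the other vertical arcs. So $x$ is feasible for $\mathcal G$.

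Conversely, let $x$ be feasible for $\mathcal G$, and define $t_v$ and $I_v$ by its restriction to $\mathcal C$. Decompose a smooth evacuation into paths, and consider the $Q+1$ units released by $v$ at a step $\theta<b(v)$. They can leave $P_v$ only at vertices of the tooth, of which there are at most $N$. All flow among them that first leaves $P_v$ at a given vertex enters the same arc of capacity one at the same step. Therefore at least $Q+1-N$ units follow $P_v$ and reach $s$ at step $t_v+\theta$. If two intervals met, the last arc of the trunk would carry at least

$$2(Q+1-N)=Q+q+2$$

units at one step, which is impossible. Hence the restriction of $x$ is feasible for $\mathcal C$.

Finally, $R\le n=(N+1)^2=O(R^2k^6)$, so the ratio in Lemma 2 is $\Omega(n/k^7)$. Taking $R=k^{\lceil8/\varepsilon\rceil}$ completes the proof. ■

## IV. MATCHING UPPER BOUND FOR TREES

We now show that the exponent in Theorem 1 cannot be raised, even for trees with arbitrary capacities.

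A small example shows that the sources should not simply be served in order of distance. Let two leaves $u,v$ share the last arc of a tree with unit capacities, where $l_u=1$, $b(u)=M$, $l_v=2$ and $b(v)=1$. Putting $v$ behind $u$ costs $M-1$, while putting $u$ behind $v$ costs two. A large group should thus give way to a small group that arrives slightly later. We measure "large" and "slightly" against a guess $B$ of the optimum.

### A. Augmentation for a given guess

Let $B\ge1$ be an integer. A source $v$ is *long* if $b(v)\ge2Bc(v)$, and *short* otherwise. A long source has $g(v,\theta)=c(v)$ for $0\le\theta<2B$. A short source has $g(v,\theta)=0$ for $\theta\ge2B$. Define the *key* of $v$ by

$$\kappa_v=l_v+B\cdot[v\text{ is long}].$$

Sort the $q$ sources by increasing key, breaking ties in favor of fewer arcs on $P_v$. Let $r(v)\in\{0,\dots,q-1\}$ be the rank of $v$.

We aim at the delays $d_v=3B\,r(v)$. On the arc leaving a source $v$, let $x_B$ take the value $d_v-d_u$, where $u$ is the next source on $P_v$. If there is no such source, the value is $d_v$. On all other arcs, $x_B$ is zero. We regard $x_B$ as infeasible if it has a negative value. Otherwise it produces the intended delays, and

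$$|x_B|\le\sum_{v\text{ source}}d_v=\tfrac32Bq(q-1).\tag{7}$$

If $r(u)<r(v)$, then $l_v\ge\kappa_v-B\ge\kappa_u-B\ge l_u-B$. Hence

$$t_v-t_u\ge l_v-l_u+3B\ge2B.\tag{8}$$

**Lemma 3** If $\mathcal N$ is a tree network and $\mathrm{opt}(\mathcal N)\le B$, then $x_B$ is feasible.

*Proof:* Let $x^*$ be an optimal augmentation, with first arrival times $t^*_v$. Then $l_v\le t_v^*\le l_v+B$ for all $v$.

First we show that $x_B\ge0$. Let $u\ne v$ be sources with $u$ on $P_v$. Then $l_u\le l_v$ and $t_u^*\le t_v^*$. If $u$ is short, we have $\kappa_u=l_u\le\kappa_v$. If $u$ is long, apply (2) for $x^*$ to the arc leaving $u$ and to $t=t_v^*$. This gives

$$g(u,t_v^*-t_u^*)+g(v,0)\le c(u).$$

Since $g(v,0)>0$, we must have $t_v^*-t_u^*\ge2B$. Thus $\kappa_v\ge l_v\ge l_u+B=\kappa_u$. In both cases, the tie-breaking rule gives $r(u)<r(v)$, as required.

Next we check (2) for $x_B$ at an arc $e$ and a time $t$. Let $S$ be the set of sources $u$ with $e\in P_u$ and $t_u\le t$. We may assume that $S$ is nonempty. Let $v$ have the largest rank in $S$, and let $S'$ be the set of long sources in $S-v$. By (8), the short sources in $S-v$ contribute nothing. By the monotonicity of $g$, the left side of (2) is at most

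$$g(v,0)+\sum_{u\in S'}g(u,t_v-t_u).\tag{9}$$

We compare (9) with the load under $x^*$ at one suitable time. Put $t^*=t_v^*$ if $v$ is short, and $t^*=l_v+B$ if $v$ is long. In both cases,

$$\kappa_v\le t^*\le l_v+B\qquad\text{and}\qquad g(v,t^*-t_v^*)=g(v,0).$$

For $u\in S'$, we have $t_u^*\le l_u+B=\kappa_u\le\kappa_v\le t^*$. Together with (8), this yields

$$0\le t^*-t_u^*\le l_v+B-l_u\le t_v-t_u .$$

Hence $g(u,t_v-t_u)\le g(u,t^*-t_u^*)$. Therefore (9) is at most the left side of (2) for $x^*$ at time $t^*$, which is at most $c(e)$. ■

### B. Algorithm

**Theorem 3** Given a tree network, we can decide whether $\mathrm{opt}(\mathcal N)$ is finite and, if so, find a feasible augmentation of cost at most $3n^2\cdot\mathrm{opt}(\mathcal N)$. This takes $O(n^2\log(2+\max_vb(v)))$ arithmetic operations on numbers of polynomial length.

*Proof:* By Lemma 1, a finite optimum requires

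$$g(v,0)\le c(e)\quad\text{for every source }v\text{ and every }e\in P_v.\tag{10}$$

Suppose that (10) holds and that $B\ge\max_vb(v)$. Then all sources are short, so $x_B\ge0$. By (8), at most one term of (2) is nonzero. Hence $x_B$ is feasible, and (10) characterizes a finite optimum.

The algorithm checks (10) and returns $x=0$ if that is feasible. Otherwise it tries $B=1,2,4,\dots$ and returns the first feasible $x_B$. By Lemma 3, it stops with $B<2\,\mathrm{opt}(\mathcal N)$, and (7) gives the ratio.

By the first paragraph, there are $O(\log(2+\max_vb(v)))$ trials. The left side of (2) can increase only at the times $t_v$. For each such time, we can sum the loads of all arcs from the leaves in $O(n)$ operations. Thus one trial takes $O(n^2)$ operations. ■

## V. PSPACE-COMPLETENESS FOR UNIFORM PATH-LENGTHS

An augmented tree still has uniform path-lengths. When there are several routes, however, the cheapest augmentation may have to destroy this property. We use this to prove a stronger lower bound for the exact problem.

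### A. Bounded counters

A *bounded one-counter automaton* has a finite set of states, a bound $M\ge1$, and transitions $(p,\sigma,p')$ with integers $|\sigma|\le M$. Numbers are in binary. A *configuration* is a pair $(p,i)$ of a state and an integer $0\le i\le M$. The transition $(p,\sigma,p')$ leads from $(p,i)$ to $(p',i+\sigma)$ if the latter is a configuration.

| COUNTER REACHABILITY | |
|---|---|
| Instance | A bounded one-counter automaton and distinct states $p_0,p_1$. |
| Question | Is $(p_1,0)$ reachable from $(p_0,0)$? |

Fearnley and Jurdziński [4] proved that this problem is PSPACE-complete. Their definition also allows inequality guards and any target value. As they note, guards can be simulated by pairs of transitions. One more transition to a new state makes the target value zero.

### B. Intractability of the decision version

**Theorem 4** The decision version of SEP on acyclic networks is in PSPACE. It is PSPACE-hard even if the network has uniform path-lengths, all capacities are one, and every path has at most five arcs.

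*Proof:* We first prove hardness. We combine the classical reduction from reachability to bipartite matching (see [3]) with a gadget that forces a prescribed augmentation.

Add an *idle* transition $(p,0,p)$ for every state $p$, and number all transitions $1,\dots,J$. Let $\sigma_j$ be the counter change of transition $j$, and put

$$m_j=M+\sigma_j,\qquad K=\sum_{j=1}^Jm_j,\qquad Z=2M+2,\qquad \Gamma=(J+1)Z .$$

Notice that $0\le m_j\le2M$. Besides the sink, which has $l_s=0$, the network has the following vertices for each state $p$ and each transition $j$.

| Vertex $v$ | $l_v$ | $b(v)$ | Heads of the leaving arcs |
|---|---|---|---|
| $u_p$ | $\Gamma+[p=p_1]$ | $M+1-[p=p_1]$ | $a_p$ |
| $a_p$ | $\Gamma-1$ | $0$ | $v_j$ for every transition $j$ leaving $p$ |
| $v_j$ | $jZ+1$ | $1$ | $w_j$ |
| $w_j$ | $jZ$ | $m_j+1$ | $z_{p'}$, where $j$ enters $p'$ |
| $\alpha_p$ | $\Gamma$ | $M+[p=p_0]$ | $z_p$ |
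| $\beta_p$ | $\Gamma+2M+1$ | $M$ | $z_p$ |
| $z_p$ | $1$ | $0$ | $s$ |

Every arc $uv$ has capacity one and transit time $l_u-l_v>0$. Thus the network is acyclic, has uniform path-lengths, and has no path with more than five arcs. We show that $\mathrm{opt}(\mathcal N)\le K$ if and only if $(p_1,0)$ is reachable.

*The budget determines the augmentation.* The unit of $v_j$ reaches $w_j$ at step $1+x(v_jw_j)$. The supply of $w_j$ fills its only leaving arc at the steps $0,\dots,m_j$. Hence every feasible $x$ has $x(v_jw_j)\ge m_j$. Let $x^\circ$ equal $m_j$ on $v_jw_j$ for all $j$, and zero elsewhere. Then $\mathrm{opt}(\mathcal N)\le K$ if and only if $x^\circ$ is feasible. From now on we use the transit times $\tau+x^\circ$.

*The forcing supplies do not interfere.* We say that flow at a vertex $v$ at step $\theta$ has the *label* $\theta+l_v$. Crossing an arc $e$ increases the label by $x^\circ(e)$. Flows compete for an arc only if they enter it with the same label.

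The units of $w_j$ and $v_j$ leave $w_j$ with the distinct labels $jZ,\dots,jZ+m_j+1$. These are smaller than $(j+1)Z\le\Gamma$, and all other sources release flow with labels at least $\Gamma$. So these units reach $s$ without conflict, and we may ignore them.

*Labels represent configurations.* The source $u_p$ releases one unit with label $\Gamma+i$ for each configuration $(p,i)\ne(p_1,0)$. We call it the *unit of $(p,i)$*.

The sources $\alpha_p$ and $\beta_p$ have only one route each. Among the labels in $[\Gamma,\Gamma+3M]$, they leave the arc $z_ps$ free exactly at the labels $\Gamma+M+i$ for configurations $(p,i)\ne(p_0,0)$. We call this unit of free capacity the *slot of $(p,i)$*.

If flow from the unit of $(p,i)$ takes the route of a transition $j$ into $p'$, it reaches $z_{p'}$ with the label

$$\Gamma+M+i+\sigma_j\in[\Gamma,\Gamma+3M].$$

Hence it can proceed only by using the slot of $(p',i+\sigma_j)$, and this slot must exist.

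Suppose that $(p_1,0)$ is reachable, and take a run that repeats no configuration. Send the unit of each configuration on the run, except the last, along the next transition of the run. Send all other units along idle transitions. Every slot is then used exactly once. Every other arc on these routes carries units of only one $u_p$, and their labels on it are distinct. Thus $x^\circ$ is feasible.

Suppose that $(p_1,0)$ is not reachable, and let $X$ be the set of reachable configurations. Each member of $X$ has a unit. In a path decomposition of a smooth evacuation, these $|X|$ units could use only the $|X|-1$ slots of $X-(p_0,0)$. Thus $x^\circ$ is not feasible. This proves hardness.

*Membership in PSPACE.* We can enumerate all $x$ with $|x|\le K$ in polynomial space, so it suffices to test one $x$. Since $D$ is acyclic, all flow arrives by the step $\max_vb(v)+\sum_e(\tau(e)+x(e))$. Take the time-expanded network up to this step, without holdover arcs, and replace each arc by parallel arcs of capacity one. By integrality, $x$ is feasible if and only if all units of supply can be joined to copies of $s$ by arc-disjoint paths.

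We express this as a bipartite matching problem. The left side has a node for each unit of supply, located where that unit is released, and a node for each arc, located at its head. The right side has a node for each arc and $\sum_vb(v)$ exit nodes. A left node is adjacent to the arcs leaving its location, and to all exit nodes if its location is a copy of $s$. The two nodes of each arc are also adjacent.

Arc-disjoint paths give a perfect matching, in which unused arcs are matched to themselves. Conversely, following a perfect matching from the supply nodes gives such paths.

The number $\nu$ of nodes is at most exponential in the input length, and adjacency can be computed in polynomial space. By Fenner, Gurjar and Thierauf [5], bipartite perfect matching has circuits of size $\nu^{O(\log\nu)}$ and depth $O(\log^2\nu)$, about which local queries can be answered in time polylogarithmic in $\nu$. Evaluating such a circuit depth-first, and recomputing its input bits when needed, takes space polynomial in the input length. ■

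The proof also shows that the hypothesis of [10, Theorem 1] is essential. The networks augmented by $x^\circ$ are acyclic, and it is PSPACE-hard to decide whether they have a smooth evacuation. Hence no efficiently testable condition extends that theorem to all acyclic networks, unless P = PSPACE.

## VI. CONCLUSION AND FUTURE WORK

We have answered the question of [10] on the smooth evacuation problem. On acyclic networks with uniform path-lengths, its decision version is PSPACE-complete. On trees, the ratio $3n^2$ is achievable, and its exponent cannot be lowered unless P = NP.

Two questions remain. Our algorithm is limited to trees, and we do not know whether a ratio polynomial in $n$ is achievable for all networks with uniform path-lengths. Also, Theorem 2 uses three different capacities, so the complexity is open for grids in which both capacities and transit times are uniform.

## REFERENCES

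[1] T. Bläsius, A. Feilhauer, and J. Westenfelder. Dynamic flows with time-dependent capacities. arXiv:2302.07657, 2023.

[2] H. L. Bodlaender and M. van der Wegen. Parameterized complexity of scheduling chains of jobs with delays. In *Proc. IPEC 2020*. arXiv:2007.09023.

[3] A. K. Chandra, L. Stockmeyer, and U. Vishkin. Constant depth reducibility. *SIAM J. Computing*, 13(2):423–439, 1984.

[4] J. Fearnley and M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation*, 243:26–36, 2015. arXiv:1302.3109.

[5] S. Fenner, R. Gurjar, and T. Thierauf. Bipartite perfect matching is in quasi-NC. In *Proc. STOC 2016*. arXiv:1601.06319.

[6] T. Fluschnik, A. Pucic, and M. Renken. Smooth routing in decaying trees. arXiv:2603.23504, 2026.

[7] L. R. Ford and D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.

[8] B. Hoppe and É. Tardos. The quickest transshipment problem. *Mathematics of Operations Research*, 25(1):36–62, 2000.

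[9] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Computer and System Sciences*, 63(4):512–530, 2001.

[10] N. Kamiyama, N. Katoh, and A. Takizawa. Theoretical and practical issues of evacuation planning in urban areas. 2007.

[11] H. Kellerer, T. Tautenhahn, and G. J. Woeginger. Approximability and nonapproximability results for minimizing total flow time on a single machine. *SIAM J. Computing*, 28(4):1155–1166, 1999.

[12] M. Mallem, C. Hanen, and A. Munier-Kordon. Parameterized complexity of a parallel machine scheduling problem. In *Proc. IPEC 2022*.
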